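# Expanding Complements of Unions: The Sample Cost of Measuring Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

The concentration of a distribution can be measured by searching a collection of error regions for one whose $\epsilon$-expansion contains few samples. The guarantee for this method depends on the complexity of the expanded regions. Mahloujifar et al. (2019) search over complements of unions of $T$ hyperrectangles in $\mathbb R^n$, and their analysis treats this collection as closed under expansion. It is not, so we ask how complex its expansions are. The answer depends sharply on the norm. Under $\ell_1$ and $\ell_\infty$ perturbations their VC dimension is $nT$, up to a logarithmic factor. Under every other $\ell_p$ norm it is at least $nT\min\{n,T\}^{1-o(1)}$, and this is tight for all rational $p$, including $p=2$. For hyperrectangles, the increase lets optimal regions overfit but does not affect the optimal value. For balls, the value is affected too: measuring $\ell_\infty$ concentration over complements of two Euclidean balls takes $\widetilde\Theta(n^2)$ samples, whatever the estimator, although the collection has only $2n+2$ parameters.

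## 1 Introduction

The adversarial risk of a classifier is the measure of the $\epsilon$-expansion of its error region. If every set of noticeable measure has a large expansion, then no imperfect classifier is robust (Gilmer et al., 2018). Mahloujifar et al. (2019) proposed to test this property on data. They fix a collection $\mathcal G$ of candidate error regions and minimize the empirical measure of the expansion over $\mathcal G$. They prove that the result generalizes when both $\mathcal G$ and the collection $\mathcal G_\epsilon$ of its expansions have low complexity.

For a union of simple shapes, the second requirement is easy to check, since the shapes expand one at a time. Their collection for $\ell_\infty$, however, consists of *complements* of unions of hyperrectangles. A point escapes the expansion of such a region when its whole perturbation ball is covered, and several shapes can jointly cover a ball that none of them contains. Their analysis does not account for this. It leads to the question we study: *how much complexity does the complement of a union gain when it is expanded?*

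**Contributions.** Let $d=\min\{n,T\}$. We prove the following bounds on the VC dimension of the expansions of complements of $T$ hyperrectangles in $\mathbb R^n$ (Section 3).

| Perturbation | Lower bound | Upper bound |
|---|---|---|
| $\ell_\infty$ | $nT$ | $O(nT\log 2T)$ |
| $\ell_1$ | $nT$ | $O(nT\log 2nT)$ |
| $\ell_p$, $1<p<\infty$ | $nT\,d^{1-o(1)}$ | $O_p(nT\,d\log 2nT)$ for rational $p$ |

The first row recovers the bound that Mahloujifar et al. use. The lower bound in the last row is our main result. For $T=n$, the VC dimension is essentially quadratic at $p=1$ and $p=\infty$, and at least $n^{3-o(1)}$ everywhere in between.

We then examine what such an increase costs when measuring concentration (Section 4). For hyperrectangles, an optimal region can overfit until the sample size is comparable to the larger dimension, but a suitable tie-breaking rule avoids this. For complements of two balls, no estimator avoids the extra factor of $n$, up to a logarithm.

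**Related Work.** Expansion does not increase the VC dimension of half spaces (Cullina et al., 2018), and Prescott et al. (2021) use this to measure concentration. For specially constructed collections the increase can be unbounded (Cullina et al., 2018; Montasser et al., 2019). Filmus et al. (2026) bound the increase for all semialgebraic collections. For our collection under $\ell_2$, their theorem gives $O(n^3T^2\log 2nT)$. We know of no earlier lower bound for it that exceeds the number of parameters by a polynomial factor. A similar gap between parameter count and VC dimension has been studied for polytopes with few vertices (Kupavskii, 2020; arXiv:2612.18511).

The usual way to beat a parameter count is to store many bits in each parameter and extract them arithmetically (Bartlett et al., 1998). Hyperrectangles cannot do arithmetic on their parameters. We replace it by a linear code with many disjoint recovery sets. Such codes are well studied over finite fields (Asi and Yaakobi, 2017), but we need one over the reals. Ours is a variant of matching vector codes (Efremenko, 2012; Dvir et al., 2011), and we store it along the induced matchings of Ruzsa and Szemerédi (1978). Encoding satisfiability in axis-parallel rules is familiar from hardness results for tree ensembles (Kantchelian et al., 2016).

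Our $\ell_1$ bound adapts the counting of inference functions by Pachter and Sturmfels (2004) and Elizalde and Woods (2007). Our algebraic upper bounds follow the method of Goldberg and Jerrum (1995). Our reduction from support size follows Blais et al. (2021), who treat labeled testing problems and clustering.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\hat\mu$ for the empirical measure of $m$ i.i.d. samples from $\mu$. A *box* is a closed, bounded, possibly degenerate axis-parallel hyperrectangle. For a given $\ell_p$ norm, $\mathcal E_\epsilon$ is the set of points within distance $\epsilon$ of some point of $\mathcal E$, and $\mathcal G_\epsilon=\{\mathcal E_\epsilon:\mathcal E\in\mathcal G\}$. A point is *covered* if it lies outside $\mathcal E$, and *safe* if it lies outside $\mathcal E_\epsilon$.

## 2 Concentration and the Complexity of Expansions

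We work in the framework of Mahloujifar et al. (2019).

**Definition 2.1 (Concentration over a Collection).** For $\alpha\in(0,1)$ and $\epsilon>0$,
$$h(\mu,\alpha,\epsilon,\mathcal G)=\inf\{\mu(\mathcal E_\epsilon):\ \mathcal E\in\mathcal G,\ \mu(\mathcal E)\ge\alpha\}.$$
The *empirical problem* is this minimization with $\hat\mu$ in place of $\mu$. The *empirical estimator* returns its value.

**Definition 2.2 (Accuracy).** Let $0<\delta<\min\{\alpha,1-\alpha\}$. An estimator $\hat h$ is *$\delta$-accurate* for $\mathcal G$ if, for every $\mu$, with probability at least $3/4$,
$$h(\mu,\alpha-\delta,\epsilon,\mathcal G)-\delta\ \le\ \hat h\ \le\ h(\mu,\alpha+\delta,\epsilon,\mathcal G)+\delta .$$

Their Theorem 3.3, combined with the standard uniform convergence bound for VC classes, gives the following.

**Theorem 2.3 (Mahloujifar et al., 2019).** *The empirical estimator is $\delta$-accurate with $O\big((\mathrm{VC}(\mathcal G)+\mathrm{VC}(\mathcal G_\epsilon))/\delta^2\big)$ samples.*

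They allow any uniform convergence rate for $\mathcal G_\epsilon$, which they call a complexity penalty. The uniform distribution on a shattered set shows that every such penalty is trivial at accuracy $1/2$ when $m\le\mathrm{VC}(\mathcal G_\epsilon)/2$. So the VC dimension is the quantity to determine.

**Definition 2.4 (Complements of Unions).** Let $\mathcal{CR}(T,n)$ be the collection of complements of unions of $T$ boxes in $\mathbb R^n$. Let $\mathcal{CB}(T,n)$ be the same with closed Euclidean balls. Let $V_p(T,n)$ be the VC dimension of $\mathcal{CR}(T,n)_\epsilon$ under $\ell_p$. By scaling, it does not depend on $\epsilon$.

The proof of Theorem 3.8 of Mahloujifar et al. bounds $V_\infty$ through the inclusion $\mathcal{CR}(T,n)_\epsilon\subseteq\mathcal{CR}(T,n)$. This inclusion fails already in the plane. Take the boxes $[0,4]^2$ and $[4,8]\times[1,5]$, with $\epsilon=1$. The points $(1,1)$, $(4,2)$ and $(7,4)$ are safe. A box containing two of them also contains $(4,1)$ or $(4,4)$, and neither of these is safe. Hence the safe set is not a union of two boxes.

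## 3 Expanding Complements of Hyperrectangles

Boxes that do not interact already give $V_p(T,n)\ge nT$ for every $p$ (Lemma A.2). This section determines how much their interaction adds.

### 3.1 Special Case of $\ell_\infty$

Although the inclusion fails, the bound derived from it is correct.

**Theorem 3.1.** $V_\infty(T,n)=O(nT\log 2T)$.

This supplies the missing step in the argument of Mahloujifar et al. The proof, in Appendix A.1, rests on the fact that a box cannot help to cover a cube that sticks out of it along $T$ different axes.

### 3.2 Special Case of $\ell_1$

Under $\ell_1$, the distance to the error region is a minimum of exponentially many affine functions of the face positions. Their slopes all lie in $\{-1,0,1\}$, which limits how the minimizers at different points can vary together.

**Theorem 3.2.** $V_1(T,n)=O(nT\log 2nT)$.

The proof is in Appendix A.2.

### 3.3 The Case of $1<p<\infty$

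**Theorem 3.3 (Main Theorem).** *Let $d=\min\{n,T\}$. For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all $1<p<\infty$ and all $n,T\ge1$,*
$$V_p(T,n)\ \ge\ c_\gamma\, nT\,d^{1-\gamma}.$$
*If $p$ is rational, then also $V_p(T,n)=O_p(nT\,d\log 2nT)$.*

The lower bound, proved in Appendix A.4, has to overcome two obstacles.

1. The position of a face contributes to a distance through a single term. Extracting one of its low-order bits would normally require using it many times.
2. There are $2nT$ faces but only $n$ axes, and a move along one axis crosses many faces at once.

Induced matchings resolve the second obstacle, by letting a point isolate a large group of faces. For the first, we store numbers so that each can be read from many disjoint sets of faces. Plain repetition would cost as much as it gains. The next lemma, proved in Appendix A.3, does the same job with little redundancy.

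**Lemma 3.4 (Real Codes with Many Recovery Sets).** *Fix $\gamma\in(0,1)$, let $L$ be sufficiently large, and let $k=\lfloor L^{1-\gamma}\rfloor$. There is a linear map $\mathrm{Enc}:\mathbb R^k\to\mathbb R^L$ with the following property. For each $i\in[k]$ there are $k$ disjoint subsets of $[L]$ and positive weights $\kappa_s$ such that each of these subsets $J$ satisfies*
$$w_i=\sum_{s\in J}\kappa_s\,\mathrm{Enc}(w)_s\qquad\text{for all }w\in\mathbb R^k .$$

**Remark 3.5.** The norm enters the construction in one place. If a face lies at distance $\xi$ from a point, moving the face by a small amount $t$ changes the cost $\xi^p$ of crossing it by about $p\xi^{p-1}t$. For $1<p<\infty$, the position of the point can make this slope any positive number. For $p=1$ the slope is always $1$.

**Remark 3.6.** In strategic classification, $\mathcal G_\epsilon$ is the class of effective decision rules when agents may move by $\epsilon$ to be accepted. Its VC dimension determines the PAC sample complexity of learning it (see Filmus et al., 2026). A member of $\mathcal{CR}(T,n)$ is a list of $T$ requirements, each met by passing any one of several cutoffs. For $T\ge n$, our results show that such rules take $n^{1-o(1)}$ times more samples to learn under quadratic movement costs than under linear ones.

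## 4 Consequences for Measuring Concentration

A large $\mathrm{VC}(\mathcal G_\epsilon)$ weakens the guarantee of Theorem 2.3, but it need not make concentration hard to estimate. Boxes and balls behave differently in this respect.

### 4.1 Consequences for Hyperrectangles

**Proposition 4.1.** *Consider $\mathcal{CR}(T,n)$ under $\ell_p$, with $1\le p\le\infty$.*

*(a) Let $\alpha=1/2$ and $m\le V_p(T,n)/10$. For some $\mu$, with probability at least $1-2e^{-m/50}$, the empirical problem has an optimal solution with $\hat\mu(\mathcal E_\epsilon)<0.7$ and $\mu(\mathcal E_\epsilon)\ge0.96$.*

*(b) The empirical estimator is nevertheless $\delta$-accurate with $O\big(nT\log(nT/\delta)/\delta^2\big)$ samples.*

Part (b) holds because pushing every face outward toward the next sample coordinate turns an optimal solution into one that generalizes. See Appendix B.1 for both parts.

### 4.2 Consequences for Balls

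For balls there is no such remedy. The collection $\mathcal{CB}(2,n)$ has VC dimension $O(n)$, yet its sample complexity is quadratic.

**Theorem 4.2.** *Consider $\mathcal{CB}(2,n)$ under $\ell_\infty$, with any $\epsilon>0$. The empirical estimator is $\delta$-accurate with $O(n^2/\delta^2)$ samples. Conversely, for $\alpha\in(0,0.4]$ and $\delta\le10^{-5}\alpha$, every $\delta$-accurate estimator needs $\Omega(n^2/\log n)$ samples.*

Shattering alone does not give this lower bound. The data are unlabeled, so the hard distribution must itself force every competitive pair of balls into the intended form. The proof is in Appendix B.2.

## 5 Conclusion

Among the $\ell_p$ norms, expansion preserves the complexity of complements of hyperrectangles, up to logarithmic factors, exactly when $p\in\{1,\infty\}$. For complements of two balls, the complexity of the expansions governs the cost of measuring concentration. Our lower bounds are worst-case and use exponentially fine precision, so they make no prediction about image benchmarks. We leave open the remaining $d^{o(1)}$ and logarithmic gaps, the matching upper bound for irrational $p$, and the analogue of Theorem 4.2 for many balls under $\ell_2$.

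## A Proofs of Theorems in Section 3

A family of $T$ boxes has $P=2nT$ faces. Each face $f$ has an axis $j$, a position $\theta_f$, and an outer open half space $H_f$, which is $\{y_j>\theta_f\}$ or $\{y_j<\theta_f\}$. The region $\mathcal E$ is the union, over all choices of one face per box, of the intersections of the chosen half spaces. Since $\mathcal E$ is open, $x\in\mathcal E_\epsilon$ exactly when $\mathrm{dist}_p(x,\mathcal E)<\epsilon$.

We begin with two lemmas.

**Lemma A.1 (Warren, 1968).** *The complement of the zero sets of $M\ge P$ nonzero polynomials of degree at most $D$ on $\mathbb R^P$ has at most $(CDM/P)^P$ connected components, where $C$ is an absolute constant.*

**Lemma A.2.** *We have $V_p(T+T',n)\ge V_p(T,n)+V_p(T',n)$ and $V_p(T,n)\ge nT$.*

*Proof.* Shattering a finite set uses finitely many bounded boxes, so two configurations translated far apart do not interact. For $T=1$, the safe set is the box shrunk by $\epsilon$ on every side. Every box arises in this way, and boxes shatter the standard basis vectors. ∎

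### A.1 Proof of Theorem 3.1

Suppose $x_1,\dots,x_m$ are shattered, and let $Q_i=x_i+[-\epsilon,\epsilon]^n$. Say that $f$ *cuts* $i$ if $H_f$ meets $Q_i$. Intervals that meet pairwise have a common point. Hence $x_i\in\mathcal E_\epsilon$ exactly when we can choose one face per box so that every chosen face cuts $i$ and the chosen half spaces meet pairwise. Which pairs meet is determined by the weak order of the $2T$ positions on each axis. This gives at most $(2T)^{2nT}$ possibilities.

Call a box *negligible* for $i$ if at least $2T$ of its faces cut $i$. These faces lie on at least $T$ axes. Any valid choice for the non-negligible boxes extends to the negligible ones, by using a fresh axis for each in turn. So for each box it suffices to know the indices for which it is negligible, and which of its faces cut each remaining index.

To encode this information, process the $2n$ faces of the box in order, and discard an index once it has been cut $2T$ times. For each face, record how many remaining indices it cuts. The sets that a face can cut are nested as $\theta_f$ varies, so this number determines the set. The recorded numbers sum to at most $2Tm$. There are therefore at most $\binom{2Tm+2n}{2n}\le(e(1+Tm/n))^{2n}$ records per box, and
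$$2^m\le\big(2eT(1+Tm/n)\big)^{2nT}.$$
Writing $m=2nT\rho$ gives $2^\rho\le 2eT(1+2T^2\rho)$, so $\rho=O(\log 2T)$. ∎

### A.2 Proof of Theorem 3.2 and of the Upper Bound in Theorem 3.3

Suppose $x_1,\dots,x_m$ are shattered. Moving all faces outward by sufficiently small amounts changes no label. So every labeling occurs on a nonempty open set of parameters $\theta\in\mathbb R^P$.

Let $u_{i,f}(\theta)=\pm(\theta_f-x_{i,j})$ be the signed distance from $x_i$ to $H_f$. The sign in this formula depends only on $f$. Consider the hyperplanes $u_{i,f}=0$, together with $\theta_f=\theta_{f'}$ for distinct faces on a common axis. Inserting the positions on each axis one at a time shows that these hyperplanes leave at most $(m+2T)^P$ open cells.

Each choice of one face per box defines a product of open intervals. The cell determines whether this product is empty. If it is not, the cell also determines which endpoint, if any, each coordinate of $x_i$ must move to. So within a cell,
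$$\mathrm{dist}_p(x_i,\mathcal E)^p=\min_{z\in Z_i}\ \sum_{f\in z}u_{i,f}(\theta)^p, \tag{1}$$
where $Z_i$ is a fixed family of sets of at most $d$ faces, and $u_{i,f}>0$ whenever $f\in z\in Z_i$.

**The case $p=1$.** Fix a cell, and let $A_{i,z}(\theta)$ be the affine sum in (1). Let $z_i(\theta)$ be the first minimizer in a fixed ordering of $Z_i$. We claim that the counts $|\{i:f\in z_i(\theta)\}|$, one for each face, determine the tuple $(z_i(\theta))_i$.

Suppose $\theta$ and $\theta'$ give tuples $(z_i)$ and $(z_i')$ with equal counts. Then $\sum_i(A_{i,z_i}-A_{i,z_i'})$ has zero gradient, so it is constant. Each term is nonpositive at $\theta$ and nonnegative at $\theta'$. Hence every term vanishes at both points. Thus $z_i$ and $z_i'$ are both minimizers at both points, and the tie-breaking rule gives $z_i=z_i'$.

There are therefore at most $(m+1)^P$ tuples. For a given tuple, the labels are decided by $m$ affine inequalities on $\mathbb R^P$, which have at most $(m+1)^P$ truth patterns. Altogether $2^m\le(m+2T)^{3P}$, so $m=O(P\log P)$. ∎

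**The case of rational $p=a/b$.** For each $i$ and each nonempty set $z$ of at most $d$ faces, form
$$\prod_{\zeta}\Big(\epsilon^p-\sum_{f\in z}\zeta_f\,u_{i,f}^{a/b}\Big),$$
where each $\zeta_f$ ranges over the $b$-th roots of unity. The product is invariant under complex conjugation and under multiplying any one radical by a $b$-th root of unity. It is therefore a real polynomial in $\theta$, of degree at most $ab^d$. It is nonzero, as one sees by setting $u_{i,f}=0$ for all $f\in z$.

These polynomials and the hyperplanes above number $O(m(P+1)^{d+1})$. By (1), the labeling is constant on each component of the complement of their zero sets. Lemma A.1 gives $m=O_p\big(P(d\log P+\log m)\big)$, and so $m=O_p(Pd\log P)$. ∎

### A.3 Proof of Lemma 3.4

Fix an integer $r>2/\gamma$. For an integer $b\ge2$, put $D=r^2$, $q=Db^{r+1}$ and $\omega=e^{2\pi\sqrt{-1}/q}$. By the pigeonhole principle, there is a set $U\subseteq\{0,\dots,b^r-1\}^D$ of vectors of equal Euclidean norm with $|U|\ge b^{rD}/(Db^{2r})$. For $w\in\mathbb R^U$, define
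$$F(a)=\sum_{u\in U}w_u\,\omega^{\langle u,a\rangle},\qquad a\in\mathbb Z_q^D .$$
The encoding of $w$ lists $\pm\mathrm{Re}\,F(a)$ and $\pm\mathrm{Im}\,F(a)$ for all $a$. Its length is $4q^D$.

Fix $u\in U$ and expand it in base $b$ as $u=\sum_{j=0}^{r-1}b^jv_j$, with $v_j\in\{0,\dots,b-1\}^D$. Let $H$ be the subgroup of $\mathbb Z_q^D$ generated by the $v_j$. Then $|H|\le q^r$.

For $u'\in U\setminus\{u\}$, equality of the norms gives $\langle u'-u,u\rangle=-\|u'-u\|_2^2/2\ne0$. So $\langle u'-u,v_j\rangle\neq0$ for some $j$. This integer has absolute value less than $q$, so the character $a\mapsto\omega^{\langle u'-u,a\rangle}$ is nontrivial on $H$. It therefore sums to zero on every coset $C$ of $H$, and
$$w_u=\frac1{|C|}\sum_{a\in C}F(a)\,\omega^{-\langle u,a\rangle}.$$
Take real parts, drop zero coefficients, and absorb signs into the choice of entry. This expresses $w_u$ as a positive combination of entries belonging to $C$. The cosets give at least $q^{D-r}$ disjoint recovery sets.

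As $b\to\infty$, the length is $\Theta(b^{r^3+r^2})$. Both $|U|$ and the number of cosets are $\Omega(b^{r^3-2r})$. The ratio of these exponents is at least $1-2/r>1-\gamma$. Take the largest $b$ with $4q^D\le L$, keep $k$ message coordinates, set the others to zero, and pad the encoding with zeros. ∎

### A.4 Proof of the Lower Bound in Theorem 3.3

We use three classical facts.

- The set $[K]$ has a subset $B$ of size $K^{1-o(1)}$ in which $s+s''=2s'$ implies $s=s'=s''$ (Behrend, 1946).
- A $k$-bit integer can be squared with $O(k\log k\log\log k)$ Boolean gates (Schönhage and Strassen, 1971).
- There is a fan-in-two *universal circuit* with $O(N\log N)$ wires that simulates any circuit with at most $N$ inputs, gates and outputs, once its program inputs are fixed suitably (Valiant, 1976).

**Step 1: Records.** Let $K$ be large and take $B$ as above. Apply Lemma 3.4 with $L=\lfloor|B|/2\rfloor$, obtaining $k=\lfloor L^{1-\gamma}\rfloor$. For $w\in\{0,\dots,2^k-1\}^k$, let the *record* $\vartheta(w)\in\mathbb R^B$ list the entries of $-\mathrm{Enc}(w)$, then $w_1^2,\dots,w_k^2$, then zeros.

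Fix $i\in[k]$. Rescaling the weights in Lemma 3.4, we obtain disjoint sets $B_0,\dots,B_{k-1},\{s_*\}\subseteq B$ and positive weights $(\kappa_s)_{s\in B}$, all independent of $w$, such that
$$\sum_{s\in B_l}\kappa_s\vartheta_s(w)=-2^{l+1}w_i,\qquad \kappa_{s_*}\vartheta_{s_*}(w)=w_i^2 .$$
For a $k$-bit integer $g=\sum_l2^lg_l$, let $I_i(g)=\{s_*\}\cup\bigcup_{l:g_l=1}B_l$. Then
$$g^2+\sum_{s\in I_i(g)}\kappa_s\vartheta_s(w)=(g-w_i)^2. \tag{2}$$

Let $G\ge1$ be an integer. We will store an arbitrary vector $w^{a,z}$ for each $a\in[G]$ and $z\in[K]$, and construct one point for each of the $GKk^2$ stored bits.

**Step 2: The boxes.** For each $z$ and $i$, consider the circuit that takes $g$ and outputs the bits of $g^2$, together with $2K$ *switches* $o_1,\dots,o_{2K}$. It sets $o_{z+s}=1$ for $s\in I_i(g)$ and sets all other switches to $0$. Each switch is a constant or a copy of an input, and $k\le K^{1-\gamma}$, so the circuit has size $O(K)$. Fix one universal circuit with $O(K\log K)$ wires for all these circuits. Adding copy gates if necessary, we take its input and output wires to be distinct.

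We use a coordinate $y_v$ for each wire $v$, a padding coordinate $y_0$, and storage coordinates $y_{a,j}$ for $a\in[G]$ and $j\in[3K]$. Read $y_v>0$ as the value $1$ and $y_v<0$ as the value $0$. For a small $\tau>0$, impose these clauses:

1. the clause $y_0>0$, and for each wire the clause $(y_v>0)\vee(y_v<0)$;
2. for each gate, at most four clauses stating that its output is correct;
3. for each $t\in[2K]$, the clause
$$(y_{o_t}<0)\ \vee\bigvee_{\substack{a\in[G],\ s\in B\\ t-s\in[K]}}\big(y_{a,\,t+s}>\tau\,\vartheta_s(w^{a,\,t-s})\big).$$

The set where a clause fails is a product of closed intervals. Intersect it with a cube large enough to contain all perturbation balls considered below. This gives $O(K\log K)$ boxes. Inside the cube, the complement $\mathcal E$ of their union is the set of points satisfying every clause.

**Step 3: The points.** Consider bit $l$ of $w_i^{a,z}$. Using the weights for $i$, define $\xi_s>0$ by $p\,\xi_s^{p-1}=\kappa_s$. This is where we need $1<p<\infty$. Choose $\epsilon$ with $\epsilon^p>1+\sum_{s\in B}\xi_s^p$ for every $i$. Take $\tau<1$ small enough that $\tau|\vartheta_s(w)|<\xi_s$ for all $i$, $s$ and $w$. Note that $\xi_s<\epsilon$.

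Setting $x_v=-c^{1/p}$ *charges* $c$ for the value $1$ on wire $v$. That is, the infimum of $|y_v-x_v|^p$ is $c$ for the value $1$ and zero for the value $0$. Setting $x_v=c^{1/p}$ charges $c$ for the value $0$ instead. Because the inequalities are strict, a charge of $\epsilon^p$ forbids a value.

Define the point $x$, which does not depend on the stored data, as follows.

- Force the program inputs to describe the circuit for $(z,i)$, and force $g_l=1$.
- Charge $\tau2^j$ for the value $1$ on bit $j$ of $g^2$.
- For each $s\in B$, charge $\xi_s^p$ for the value $0$ on the switch $o_{z+s}$.
- Set all other wire coordinates to $0$.
- Set $x_{a,z+2s}=-\xi_s$ for $s\in B$, and set all other storage coordinates to $-2\epsilon$.
- Set $x_0=-\big(\epsilon^p-\sum_{s\in B}\xi_s^p-\tau/2\big)^{1/p}$.

**Step 4: The distance.** Suppose $y\in\mathcal E$ and $\|y-x\|_p\le\epsilon$. The wire coordinates of $y$ describe the computation on some input $g$ with $g_l=1$. For each $s\in I_i(g)$, the clause with $t=z+s$ must be satisfied by a storage coordinate.

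Only the coordinates $(a,z+2s')$ with $s'\in B$ are within reach of their thresholds. The clause involves only positions $z+s+s''$ with $s''\in B$. A match requires $s+s''=2s'$, hence $s=s'=s''$. So the clause forces
$$y_{a,z+2s}>\tau\,\vartheta_s(w^{a,z}).$$

Conversely, these inequalities, together with the wire values for $g$ and $y_0>0$, imply all the clauses. By (2), the infimum of $\|y-x\|_p^p$ under these conditions is
$$\epsilon^p-\frac\tau2+\tau g^2+\sum_{s\in I_i(g)}\Big[\big(\xi_s+\tau\vartheta_s(w^{a,z})\big)^p-\xi_s^p\Big]
=\epsilon^p+\tau\Big[(g-w_i^{a,z})^2-\frac12\Big]+O(\tau^2).$$

There are finitely many points, inputs $g$ and choices of stored data. So one sufficiently small $\tau$ makes this quantity less than $\epsilon^p$ when $g=w_i^{a,z}$ and greater than $\epsilon^p$ otherwise, in all cases. Since $g_l=1$ was forced, $x\in\mathcal E_\epsilon$ exactly when bit $l$ of $w_i^{a,z}$ is $1$. The $GKk^2$ points are therefore shattered.

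**Step 5: Counting.** Let $d$ be large. Take $K=\lfloor cd/\log d\rfloor$ for a small constant $c$, and $G=\lfloor n/(6K)\rfloor$. The construction uses at most $d$ boxes and $3KG+O(K\log K)\le n$ coordinates. Leave spare coordinates unconstrained and repeat boxes as needed. Since $GK\ge n/12$, we get $V_p(d,n)\ge nd^{2-3\gamma}$ once $d$ exceeds a constant depending only on $\gamma$. By Lemma A.2,
$$V_p(T,n)\ge\lfloor T/d\rfloor\,V_p(d,n)\ge\tfrac12\,nT\,d^{1-3\gamma}.$$
For smaller $d$, use $V_p(T,n)\ge nT$. Replacing $\gamma$ by $\gamma/3$ completes the proof. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Proposition 4.1

(a) Let $X$ be a shattered set of size $V_p(T,n)$. Choose $x_0\notin X$ outside all the boxes used to shatter it. Let $\mu$ put mass $0.6$ on $x_0$ and spread the rest uniformly on $X$. By Hoeffding's inequality, $\hat\mu(\{x_0\})\in(0.5,0.7)$ with the stated probability. In that case every feasible region contains $x_0$. The region whose expansion meets $X$ in exactly the unsampled points has value $\hat\mu(\{x_0\})$, so it is optimal. Its expansion has true measure at least $0.6+0.4\cdot0.9=0.96$.

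(b) We use sample compression (Littlestone and Warmuth, 1986). Take an optimal solution. Move each face outward until it is $\eta$ short of the nearest sample coordinate strictly beyond it, or to $\pm1/\eta$ if there is none. For all sufficiently small $\eta$, this covers no new sample point and can only shrink $\mathcal E_\epsilon$. Hence for some fixed $\eta$, depending on $\mu$ and $m$, an optimal solution of this rounded form exists with probability at least $0.95$.

A rounded region is specified by one of $(m+1)^P$ tuples of sample indices. Assume $P\le\delta m/2$, and apply Hoeffding's inequality to the samples outside each tuple. Except with probability $4(m+1)^Pe^{-(m-P)\delta^2/2}$, the measures $\mu$ and $\hat\mu$ agree within $\delta$ on all rounded regions and their expansions. For the stated sample size this probability is at most $0.05$, which gives the first inequality of Definition 2.2.

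For the second inequality, fix a region that is within $\delta/2$ of optimal for $h(\mu,\alpha+\delta,\epsilon,\mathcal{CR}(T,n))$. With probability at least $0.95$, its empirical measure and that of its expansion are both accurate to $\delta/2$. ∎

### B.2 Proof of Theorem 4.2

By scaling, assume $\epsilon=1$. Write $Q(x)=x+[-1,1]^n$.

**Upper bound.** By Theorem 2.3, it suffices to show that the expansions have VC dimension $O(n^2)$. Let the balls have centers $c_1,c_2$ and squared radii $\rho_1,\rho_2$. A point $x$ is unsafe exactly when the continuous function
$$\Phi_x=\max_{y\in Q(x)}\min_{t\in\{1,2\}}\big(\|y-c_t\|_2^2-\rho_t\big)$$
is positive. Slightly increasing the radii shows that every labeling of a finite set occurs on an open set of parameters.

Suppose $\Phi_x=0$, with a maximizer $y$ in the relative interior of one of the $3^n$ faces $F$ of $Q(x)$, of any dimension. Let $c_t^F$ be the projection of $c_t$ onto the affine hull of $F$, and let $\rho_t^F=\rho_t-\|c_t-c_t^F\|_2^2$. The vectors $y-c_t^F$, for those $t$ attaining the minimum, are linearly dependent. Otherwise a small move within $F$ would increase the minimum. Computing their Gram determinant shows that one of
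$$\rho_1^F,\qquad\rho_2^F,\qquad 4\rho_1^F\rho_2^F-\big(\rho_1^F+\rho_2^F-\|c_1^F-c_2^F\|_2^2\big)^2$$
vanishes. These are nonzero polynomials of degree at most $4$ in the $2n+2$ parameters. If $m$ points are shattered, Lemma A.1 gives $2^m\le(C'3^nm)^{2n+2}$, so $m=O(n^2)$.

**Lower bound.** We reduce from the following problem.

**Lemma B.1 (Wu and Yang, 2019; see Blais et al., 2021, Section 2.1).** *Fix $\zeta\in(0,1/2)$, and consider distributions on $[M]$ whose nonzero masses are at least $1/M$. Distinguishing, with probability $2/3$, support size at most $\zeta M$ from support size at least $(1-\zeta)M$ requires $\Omega(M/\log M)$ samples.*

The hard distribution uses *probes* to carry this problem, and *guards* and *anchors* to hold the balls in place.

**Step 1: Probes.** Let $k=\lfloor n/4\rfloor\ge2$. Name $4k$ of the standard basis vectors $e_0,\dots,e_{2k-1}$, $e_1',\dots,e_k'$ and $e_1'',\dots,e_k''$. Put
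$$a_i=e_i'-e_i'',\qquad W=\mathrm{span}(a_1,\dots,a_k),\qquad U=W^\perp,\qquad\lambda=\sum_{l<2k}2^le_l .$$
Write elements of $W$ as $w=\sum_iw_ia_i$. Every odd integer in $(-4^k,4^k)$ has a unique expansion $\sum_{l<2k}2^ls_l$ with *digits* $s_l=\pm1$.

An *item* is a triple $(i,l,\sigma)$ with $i\in[k]$, $0\le l<k$ and $\sigma=\pm1$. Its two probes are $\pm x$, where
$$x=\sigma\tau e_l+e_i'+\sum_j(e_j'+e_j''),\qquad\tau=2^{-k-2}.$$
Call the points of $Q(x)$ of largest Euclidean norm its *corners*. A corner $v$ has $v_j=x_j+\mathrm{sign}(x_j)$ where $x_j\ne0$, and $v_j=\pm1$ elsewhere. All corners of all probes have the same norm $R$, and $R^2\ge n+6k+5\ge2n$. We use two properties.

- **(P1)** At a corner of $x$, we have $\langle w,v\rangle=w_i$ for $w\in W$. Also, $\langle\lambda,v\rangle$ is within $1/8$ of an odd integer in $(-4^k,4^k)$ whose digit $l$ is $\sigma$. Every such integer occurs.
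- **(P2)** For each $y\in Q(x)$, some corner satisfies $R^2-\|y\|_2^2\ge\tau\|y-v\|_1$.

For (P2), note that $v_j^2-y_j^2\ge2|x_j||v_j-y_j|$ when $x_j\neq0$, and $1-y_j^2\ge1-|y_j|$ otherwise.

**Step 2: The intended balls.** For $w\in W$ and a small $\eta>0$, define
$$\phi_w(y)=\|y\|_2^2-R^2+\eta\big(\tfrac32-\langle\lambda-w,y\rangle\big),\qquad D_w=\{\phi_w\le0\}.$$
Given a table of signs $\sigma(i,l)$, its *standard* vector has $w_i=2^k+\sum_{l<k}2^l\sigma(i,l)$. The lowest $k$ digits of $w_i$ are the $\sigma(i,l)$, and $\sum_i|w_i|<4^k$.

Fix $\eta\le\tau4^{-k}$ so small that every standard $D_w$ contains $Q(0)$ and has its center within $0.1$ of the origin. We also require that the ray through $\mathbf 1\in U$ meets $\{\phi_0=0\}$ at a point $v^0$ with coordinates above $1.2$. This is possible because $R^2\ge2n$.

For standard $w$, the pair $D_w,-D_w$ makes both probes of every item $(i,l,-\sigma(i,l))$ safe. Indeed, (P1) gives $|\langle\lambda-w,v\rangle|\ge15/8$ at every corner of $x$. For $y\in Q(x)$, (P2) then gives
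$$\eta\big(|\langle\lambda-w,y\rangle|-\tfrac32\big)\ge-\eta4^k\|y-v\|_1\ge\|y\|_2^2-R^2 .$$
So $y\in D_w\cup(-D_w)$. The probe $-x$ is safe by symmetry.

**Step 3: Guards and anchors.** We have $\phi_w(-v^0)=2\eta\langle\lambda,v^0\rangle>0$. So $v^0$ has an open neighborhood $O$ that misses every standard $-D_w$, has $\ell_\infty$ diameter below $1$, and has all coordinates above $1.2$. Choose a set $Y$ of $10n$ points in $O\cap U\cap\{\phi_0=0\}$, any $\dim U+1$ of which are affinely independent.

- The *anchors* are $\pm(v-\mathbf 1)$ for $v\in Y$.
- The *first guards* are $\pm(1+\nu)v$ for $v\in Y$, where $\nu>0$ is small enough that $(1+\nu)Y\subset O$.
- The *second guards* are $\pm b_s$ for $s\in\{\pm1\}^k$, where $b_s=\theta v^0+t\sum_is_ia_i$.

To choose $t$ and $\theta$, note that $\phi_0(b_s)=\phi_0(\theta v^0)+2kt^2$, and that $\phi_0(\theta v^0)$ has a simple zero at $\theta=1$. For small $t>0$ we can therefore pick $\theta$ near $1$ so that every $b_s$ lies in $O$ and $\phi_0(b_s)=2\eta t4^k$. Then
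$$\phi_w(b_s)=2\eta t\Big(4^k+\sum_is_iw_i\Big). \tag{3}$$

A standard pair covers no guard. By symmetry and the choice of $O$, it suffices to check the guards in $O$ against $D_w$. For the second guards, use (3). For the first guards, use that $Y$ lies on the boundary of $D_w$ and the origin is interior.

A standard pair also makes every anchor safe, because $v$ is the point of $Q(v-\mathbf 1)$ farthest from the center of $D_w$.

**Step 4: Arbitrary balls.** We fix $\nu$ by the following claim.

*Claim. For sufficiently small $\nu$, if two balls cover at most $1/20$ of each kind of guard and leave at most $1/20$ of the anchors unsafe, then they leave at least $1/4$ of the probes unsafe.*

Suppose not, and take counterexamples with $\nu\to0$. Write each ball as $\{A\|y\|_2^2+\langle B,y\rangle+C\le0\}$, with $A>0$ and $(A,B,C)$ a unit vector. Pass to a subsequence on which the index sets of covered guards and unsafe anchors are constant, and the two polynomials converge. Their limits $\psi_1,\psi_2$ are nonzero and have $A\ge0$.

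For at least $8n$ points $v\in Y$, the guard $(1+\nu)v$ is uncovered and the anchor $v-\mathbf 1$ is safe. At these points $\min(\psi_1,\psi_2)=0$. So one of the limits, say $\psi$, vanishes at $4n\ge\dim U+1$ points of $Y$.

The affine function $\psi-A\phi_0$ then vanishes on $U$, so it equals $\eta\langle\tilde w,\cdot\rangle$ for some $\tilde w\in W$. The second guards give $A4^k+\sum_js_j\tilde w_j\ge0$ for at least $9/10$ of all $s$. For each $i$, at least $1/4$ of all $s$ satisfy $\sum_js_j\tilde w_j\le-|\tilde w_i|$. Hence $|\tilde w_i|\le A4^k$ for every $i$. Since $\psi\ne0$, we get $A>0$ and $\psi=A\phi_w$, with all $|w_i|\le4^k$.

The same argument applied to $-Y$ shows that one of the limits is a positive multiple of $y\mapsto\phi_{w'}(-y)$, for some $w'\in W$. This must be the other limit, since the two functions are not proportional on $U$.

Now fix $i$ and $l$. Take an odd integer in $(-4^k,4^k)$ within $1$ of $w_i$, and let $\sigma$ be its digit $l$. By (P1), the probe $x$ of $(i,l,\sigma)$ has a corner $v$ with $|\langle\lambda-w,v\rangle|\le9/8$. Thus $\phi_w(v)>0$ and $\phi_w(-v)>0$. Moreover $\phi_{w'}(v)+\phi_{w'}(-v)=3\eta>0$. So both limits are positive at $v$, or both are positive at $-v$.

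Far enough along the sequence, at least one of the four probes belonging to each pair $(i,l)$ is therefore unsafe. This contradiction proves the claim.

**Step 5: The reduction.** Let $M=2k^2$ and $\zeta=10^{-3}$. Given a distribution $\pi$ as in Lemma B.1, identify $[M]$ with the items by a uniformly random bijection. Put $\beta=\alpha+\delta$, and let $\mu$ have

- mass $\beta/2$ spread uniformly on each kind of guard;
- mass $\beta/50$ spread uniformly on the anchors;
- mass $\beta/500$ on the probes, drawing an item from $\pi$ and one of its two probes uniformly;
- the remaining mass, which exceeds $1/2$, at the origin.

A sample from $\mu$ needs at most one sample from $\pi$. Write $h(\cdot)=h(\mu,\cdot,1,\mathcal{CB}(2,n))$.

*Small support.* Call an item $(i,l,\sigma)$ *conflicted* if both it and $(i,l,-\sigma)$ are in the support. The expected $\pi$-mass of conflicted items is at most $\zeta$, so this mass is at most $1/10$ with probability at least $0.99$. Choose the table so that $(i,l,\sigma(i,l))$ is outside the support whenever possible. The standard pair covers no guard. It makes the origin, the anchors and the probes of all unconflicted support items safe. Therefore
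$$h(\alpha+\delta)\le\beta+\beta/5000 .$$

*Large support.* We show that
$$h(\alpha-\delta)\ge\beta+\beta/2500 .$$
Let $\mu(\mathcal E)\ge\alpha-\delta$. If $\mathcal E$ contains the origin, then $\mu(\mathcal E_\epsilon)>1/2$, which suffices. Otherwise the covered guards have mass at most $\beta/50+\beta/500+2\delta<\beta/40$. This is less than $1/20$ of each kind.

In particular, $\mathcal E$ meets both $O$ and $-O$, so every guard is unsafe. This contributes $\beta$. If more than $1/20$ of the anchors are unsafe, they contribute a further $\beta/1000$. If not, the claim applies, and unsafe probes contribute at least $(1/4-\zeta)\beta/500\ge\beta/2500$.

The bounds in the two cases differ by $\beta/5000>2\delta$. A $\delta$-accurate estimator therefore distinguishes the cases with probability at least $3/4-0.01>2/3$. By Lemma B.1, it needs $\Omega(M/\log M)=\Omega(n^2/\log n)$ samples. ∎
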